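\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RML}{R_{\mathrm{ML}}}
\newcommand{\Ls}{\Lambda_{\mathrm{swap}}}
\newcommand{\Lc}{\Lambda_{\mathrm{cyc}}}
\newcommand{\Lp}{\Lambda_{\mathrm{path}}}
\newcommand{\Lo}{\Lambda_{\mathrm{odd}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Gaussian Database Alignment with Arbitrary Covariance and Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In database alignment, two anonymized databases hold correlated features of overlapping sets of users, and the task is to pair the records that belong to the same user. For Gaussian features, Dai, Cullina and Kiyavash bounded the number of errors of maximum likelihood estimation when one user set is fully matched. Several of their bounds need every feature to be weak, and their converse concerns a model with independent weights. We determine the optimal error exponent for arbitrary covariance, with unmatched users in either or both databases, outside an arbitrarily narrow window around one threshold where the exponent can jump. Maximum likelihood estimation attains this exponent. The exponent can only improve when mutual information is concentrated in fewer features. This confirms a conjecture of those authors at the level of exponents and removes the weak-feature assumption from their bounds. The results follow from finite-sample achievability and converse bounds that hold for any feature distribution with a density.
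\end{abstract}

\section{Introduction}

Records about the same people are often collected by different parties and released without identifiers. Correlation between the records of a single user may still allow the collections to be joined. Whether the goal is to merge the data or to protect it, one would like to know how many users the best procedure misaligns. The answer depends on the strength of the correlation, on how it is spread over the features, and on the number of users who appear in only one collection.

The first results concerned thresholds for two databases on the same $n$ users. Exact alignment was characterized for finite alphabets in \cite{CMK18}. For Gaussian features with mutual information $\zeta$, the thresholds $2\log n$ and $\log n$ for exact and almost-exact alignment were identified in \cite{DCK19}, and error bounds between them were given in \cite{DCK20}. For isotropic features of dimension $O(\log n)$, Kunisky and Niles-Weed \cite{KN22} found the error exponent of maximum likelihood estimation in a range where swaps dominate. Other work gives converses in low dimension \cite{WWXY22}, rates for non-Gaussian perturbations \cite{SO24}, and an all-or-nothing transition in high dimension \cite{WYFM26}. Wang and Hu \cite{WH26} obtain thresholds for several databases, including almost-exact thresholds with randomly missing records.

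The closest work is that of Dai, Cullina and Kiyavash \cite{DCK23}. They allow $n^\alpha$ unmatched users in one database and give conditions on $\zeta$ under which maximum likelihood estimation and two relaxations make at most $n^{1-\beta+o(1)}$ errors. Their curved boundaries for maximum likelihood and maximum row estimation require all canonical correlations to vanish. Their converse is for Gaussian planted matching, where the edge weights are independent. They conjecture that a given amount of mutual information is more useful when fewer features carry it, and leave this open.

We find the error exponent without restricting the dimension or the individual correlations, and we allow unmatched users on both sides. We prove a matching converse for the database model itself, and we prove the conjectured monotonicity for the exponent. The main tool is an estimate of the risk for an arbitrary feature distribution, in terms of a truncated Bhattacharyya kernel.

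Several ingredients come from earlier work. The cycle--path decomposition and the separate treatment of atypical true pairs appear in \cite{DCK23}, and traces of the untruncated kernel appear in \cite{CMK18}. Posterior sampling is used for planted matching in \cite{DWXY21}. One step of our converse applies a mutual information bound, as in \cite{WWXY22}, to a rare subpopulation, an obstruction studied for exact recovery in \cite{WH26}. Here we truncate true and estimated pairs symmetrically. In the converse, we read off the truncation from the errors of the posterior sample.

\section{Model}

\subsection{Notation}

Logarithms are natural and $L=\log n$. A mapping is a set of vertex-disjoint pairs $w=(u,v)\in\calU\times\calV$. For two sets of pairs, $\dist(m,m')=\frac12|m\triangle m'|$. The letter $C$ denotes a positive constant that may change between occurrences.

\subsection{Correlated databases}

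Let $|\calU|=n+t$ and $|\calV|=n+s$, where $n\ge2$ and, without loss of generality, $s\ge t\ge0$. The true mapping $M$ is uniform among mappings of size $n$. User $u\in\calU$ has features $X_u$, user $v\in\calV$ has features $Y_v$, and $Z_{(u,v)}=(X_u,Y_v)$. Given $M$, each true pair has law $P$, each unmatched user has the appropriate marginal $P_X$ or $P_Y$, and these $n+s+t$ variables are independent. We assume that $P$ has a density $\ell$ with respect to $P_0=P_X\otimes P_Y$.

For Gaussian databases we use the canonical form \cite[Appendix B]{DCK23}, in which $P$ is a product of $d$ standard bivariate normal laws with correlations $\rho_i\in[0,1)$. Write
\[
\iota_i=-\tfrac12\log(1-\rho_i^2),\qquad \zeta=\sum_i\iota_i,\qquad a_i=\operatorname{artanh}\rho_i .
\]
Thus $\iota_i=\log\cosh a_i$ is the information in feature $i$, and $\sum_i\rho_i^2\le2\zeta$.

\medskip\noindent\textbf{\underline{Problem setting:}} We observe all features and know $P$ and $n$. An estimator $\hat M$ is any set of pairs computed from the data, possibly with extra randomness. Its number of errors is $\dist(\hat M,M)$. Let $R^*$ be the least possible expected number of errors.

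\subsection{Algorithms}

We consider the three algorithms of \cite{DCK23}, the last two only for $t=0$.
\begin{itemize}
\item \textbf{Maximum likelihood estimation} maximizes $\prod_{w\in m}\ell(Z_w)$ over mappings of size $n$. This assignment problem is solvable in polynomial time.
\item \textbf{Maximum row estimation} gives each $u$ the partner $v$ that maximizes $\ell(X_u,Y_v)$.
\item \textbf{Threshold testing} returns all pairs whose value of $\ell$ exceeds an optimally chosen threshold.
\end{itemize}
Their expected numbers of errors are $\RML$, $R_{\rm row}$ and $R_{\rm thr}$.

\section{Results}

For Gaussian features, the covariance enters through three functions of $\theta\in[0,1]$:
\begin{align*}
F_c(\theta)&=\sum_i\min_{b\in\mathbb R}\big[\log\cosh(a_i-b)+\theta\log\cosh b\big],\\
F_p(\theta)&=\frac\theta2\sum_i\log\frac{\theta+e^{2\iota_i}}{1+\theta},
\qquad
F_o(\theta)=\theta\zeta+\frac12\sum_i\log(1-\theta^2\rho_i^2).
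\end{align*}
Here $F_c(\theta)/\theta$ is a R\'enyi measure of dependence \cite{LP19}, $F_p$ is Gallager's random coding function \cite{Gal65}, and $F_o$ is a Chernoff function. Note that $F_c(1)=2\sum_i\log\cosh(a_i/2)$. Put $\varphi(\theta)=(1-\theta)L+\theta\log(st)-F_o(\theta)$, and define one exponent for each type of error.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}
\hline
Type of error & Exponent\\ \hline\hline
Swaps & $\Ls=\min\{L,\,2L-\zeta\}$\\
Long cycles & $\Lc=\inf_{0\le\theta<1}\,(L-F_c(\theta))/(1-\theta)$\\
Even paths & $\Lp=\min_{0\le\theta\le1}\,[L+\theta\log s-F_p(\theta)]$\\
Odd paths & $\Lo=\min_{0\le\theta\le1}\min\{\varphi(\theta),\ \varphi(\theta)/\max(\theta,1-\theta)\}$\\ \hline
\end{tabular}
\end{center}
Set $\Lp=-\infty$ if $s=0$ and $\Lo=-\infty$ if $t=0$. Finally, let
\[
\Lambda=\max\{\Ls,\Lc,\Lp,\Lo\}.
\]
This quantity can jump at $F_c(1)=L$, so we exclude a window around that point.

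\begin{condition}\label{cond}
For fixed $K\ge1$ and $\varepsilon\in(0,1)$, we have $\zeta\le KL$, $s\le n^K$ and $|F_c(1)-L|\ge\varepsilon L$.
\end{condition}

The dimension and the correlations may otherwise depend on $n$ in any way. In the Gaussian results, $n$ is large and implied constants depend only on $K$ and $\varepsilon$.

\subsection{Achievability}

\begin{theorem}[Maximum likelihood estimation]\label{thm:ach}
Under Condition \ref{cond}, $\RML=O(L^4e^{\Lambda})$.
\end{theorem}

\begin{theorem}[Relaxations]\label{thm:relax}
If $t=0$, $\zeta\le KL$ and $s\le n^K$, then
\begin{align*}
\log R_{\rm row}&=\min_{0\le\theta\le1}\big[L+\theta\log|\calV|-F_p(\theta)\big]+O(L^{1/2}),\\
\log R_{\rm thr}&=\min_{0\le\theta\le1}\big[L+\theta\log|\calV|-F_o(\theta)\big]+O(L^{3/4}).
\end{align*}
\end{theorem}

\subsection{Converse results}

\begin{theorem}\label{thm:conv}
Under Condition \ref{cond}, $R^*\ge\exp(\Lambda-O(L^{3/4}))$. If also $\Lambda\ge\varepsilon L$, then every estimator makes at least $\exp(\Lambda-O(L^{3/4}))$ errors with probability $1-o(1)$.
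\end{theorem}

Hence both $R^*$ and $\RML$ equal $n^{o(1)}e^\Lambda$. In particular, under Condition \ref{cond}, exact alignment is achievable if $\Lambda\le-\varepsilon L$ and impossible if $\Lambda\ge\varepsilon L$.

\subsection{Concentrating information in fewer features}

A vector $\iota$ \emph{weakly majorizes} $\iota'$ if, for every $k$, the sum of its $k$ largest entries is at least the corresponding sum for $\iota'$. The shorter vector is padded with zeros. For example, spreading $\zeta$ equally over $d$ features weakly majorizes spreading it equally over $d'>d$ features.

\begin{theorem}[Monotonicity]\label{thm:mono}
Fix $n,s,t$, and let $\iota$ weakly majorize $\iota'$. Then $\Lambda$ and the two minima in Theorem \ref{thm:relax} are no larger for $\iota$ than for $\iota'$. If $\iota'$ satisfies Condition \ref{cond}, then $\RML(\iota)\le e^{O(L^{3/4})}R^*(\iota')$. Moreover, every covariance satisfies
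\begin{equation}\label{eq:tangent}
\frac{\theta\zeta}{1+\theta}\le F_c(\theta),F_p(\theta)\le\theta\zeta,
\qquad \theta(1-\theta)\zeta\le F_o(\theta)\le\theta\zeta ,
\end{equation}
and the lower bounds are attained up to $o(\zeta)$ when $\max_i\rho_i\to0$.
\end{theorem}

Weak features are therefore the hardest case. The next statement covers every row of \cite[Theorems 3.2 and 3.3]{DCK23} that assumes them.

\begin{corollary}\label{cor}
Fix $\alpha\ge0$ and $\beta>0$, and let $t=0$ and $s\le n^\alpha$. For every covariance, each condition below guarantees at most $n^{1-\beta+o(1)}$ errors in expectation.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Sufficient condition & Range of $\beta$\\ \hline\hline
Max likelihood & $\zeta\ge(1+2\sqrt{\beta(1-\beta)})L$ & $\beta\le\min\{1-\alpha,1/2\}$\\
Max likelihood & $\zeta\ge(\sqrt\alpha+\sqrt\beta)^2L$ & $1-\alpha<\beta\le\alpha$\\
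Max row & $\zeta\ge(\sqrt{\max\{\alpha,1\}}+\sqrt\beta)^2L$ & $\beta\le\max\{\alpha,1\}$\\ \hline
\end{tabular}
\end{center}
\end{corollary}

\subsection{Arbitrary feature distributions}

Now let $P$ be any law with a density $\ell$. For a measurable set $A$ of feature pairs, let $T_A:L^2(P_Y)\to L^2(P_X)$ be the operator with kernel $\sqrt\ell\,\one_A$. Write $\|T\|$ for the operator norm, $\|T\|_4^4=\operatorname{tr}((TT^*)^2)$, and $1$ for the constant function. For $B\subseteq A$, set
\begin{align*}
\Phi_{A,B}={}&nP(A^c)+n^2\|T_A\|_4^4+ns\|T_A1\|^2+nt\|T_A^*1\|^2\\
&+st\,P_0(A\setminus B)+nst\,\langle1,T_B1\rangle^2,
\end{align*}
and let $\Phi(\kappa)=\inf\{\Phi_{A,B}:B\subseteq A,\ n\|T_A\|^2\le\kappa\}$.

\begin{theorem}\label{thm:gen}
There is a universal constant $C$ such that, for every such $P$, all $n,s,t$ as above, and every integer $J\ge10\log(n+s+t)$,
\[
\frac{\Phi(CJ^4)}{CJ^3}-e^{-J/2}\ \le\ R^*\ \le\ \RML\ \le\ CJ^4\big(\Phi(1/4)+e^{-J/2}\big).
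\]
\end{theorem}

Theorem \ref{thm:gen} is proved in Appendices \ref{app:post}--\ref{app:conv}. The Gaussian results are derived from it in Appendices \ref{app:gauss} and \ref{app:final}.

\subsection{Interpretation and intuition behind results}

\subsubsection{The four types of error}
In a swap, two users exchange partners. Long cycles arise among atypical true pairs that are too numerous for the information they share. In the shortest even path, an unmatched user displaces a true partner. In the shortest pair of odd paths, a weak true pair is dropped and two unmatched users are paired with each other. This last error needs $t>0$. By Theorem \ref{thm:ach}, no other structure raises the exponent.

\subsubsection{The gain from strong features}
Take $t=0$ and $s=n$. The sufficient condition of \cite{DCK23} for exact alignment has leading term $4L$, which is sharp for weak features. If every $\rho_i^2=1/2$, the threshold is $(2\log2/\log\frac32)L\approx3.42L$. If $d=o(L)$, it is $2L$.

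More generally, when $d=o(L)$, all three functions equal $\theta\zeta-o(L)$ for each fixed $\theta<1$. Under Condition \ref{cond}, the optimal number of errors is then $n^{o(1)}\min\{n,|\calU||\calV|e^{-\zeta}\}$.

\subsubsection{The vertical segment of the boundary}
Choosing $b=a_i/2$ gives $F_c(\theta)\le\frac{1+\theta}2F_c(1)$. Hence $\Lc\ge L/2$ when $F_c(1)\le L$, while $\Lc=-\infty$ when $F_c(1)>L$. The exponent therefore jumps at $F_c(1)=L$ whenever the other three terms are below $L/2$ there. For weak features this is the vertical segment at $\zeta=2L$ in \cite{DCK23}. For isotropic features, $F_c(1)=L$ is the end of the range treated in \cite[Theorem 1.2]{KN22}.

\section{Open questions and future work}

Our Gaussian results determine exponents. They leave open the subpolynomial factors and the behavior inside the window at $F_c(1)=L$. Likewise, Theorem \ref{thm:mono} compares risks up to a factor $n^{o(1)}$ and makes no claim about an exact ordering at finite $n$. It would also be useful to know which powers of $J$ in Theorem \ref{thm:gen} are necessary, and whether the theorem extends to three or more databases.

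\begin{thebibliography}{99}\small
\bibitem{BL06} Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26, 2006.
\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CMK18} D. Cullina, P. Mittal and N. Kiyavash. Fundamental limits of database alignment. \emph{ISIT}, 2018.
\bibitem{DCK19} O. E. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian features. \emph{AISTATS}, 2019.
\bibitem{DCK20} O. E. Dai, D. Cullina and N. Kiyavash. Achievability of nearly-exact alignment for correlated Gaussian databases. \emph{ISIT}, 2020.
\bibitem{DCK23} O. E. Dai, D. Cullina and N. Kiyavash. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459, 2023.
\bibitem{DWXY21} J. Ding, Y. Wu, J. Xu and D. Yang. The planted matching problem: Sharp threshold and infinite-order phase transition. arXiv:2103.09383, 2021.
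\bibitem{Gal65} R. G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory} 11, 1965.
\bibitem{KN22} D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567, 2021.
\bibitem{LP19} A. Lapidoth and C. Pfister. Two measures of dependence. \emph{Entropy} 21, 2019.
\bibitem{MOA11} A. W. Marshall, I. Olkin and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, 2nd edition, 2011.
\bibitem{SO24} L. da Rocha Schwengber and R. I. Oliveira. Geometric planted matchings beyond the Gaussian model. arXiv:2403.17469, 2024.
\bibitem{WWXY22} H. Wang, Y. Wu, J. Xu and I. Yolou. Random graph matching in geometric models: the case of complete graphs. arXiv:2202.10662, 2022.
\bibitem{WH26} R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.
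\bibitem{WYFM26} T. L. H. Wee, K. Y. Yang, Z. Fan and C. Mao. Geometric planted matchings in high dimensions: The power of multiple views. arXiv:2607.09026, 2026.
\end{thebibliography}

\appendix

\section{Posterior sampling}\label{app:post}

In Appendices \ref{app:post}--\ref{app:conv}, $P$ is arbitrary and constants are universal. Put $N=n+s+t$, so that $e^J\ge N^{10}$.

Given $M=m$, the data have density $f_m=\prod_{w\in m}\ell(Z_w)$ relative to the law under which all users are independent. The posterior is $\pi(m)=f_m/\sum_{m'}f_{m'}$, and we write $\pi_w=\sum_{m\ni w}\pi(m)$. Let $M'$ be a sample from $\pi$, so that $M$ and $M'$ are i.i.d.\ given the data. For a set $E$ of feature pairs, define
\begin{equation}\label{eq:RE}
R(E)=\E\big|\{w\in M\setminus M':Z_w\in E\}\big|=\sum_w\E\big[\one_E(Z_w)\,\pi_w(1-\pi_w)\big].
\end{equation}
This measure has total mass $R=\E\dist(M,M')$. Every estimator has the same expected distance to $M$ and to $M'$, so the triangle inequality gives $R^*\le R\le2R^*$.

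For any set of pairs $m_0$,
\begin{equation}\label{eq:ball}
|\{m:\dist(m,m_0)\le\delta\}|\le(1+N^2)^{2\delta}\le e^{J\delta}.
\end{equation}
On nonnegative kernels, each of $\|T\|$, $\|T\|_4$, $\|T1\|$, $\|T^*1\|$ and $\langle1,T1\rangle$ is monotone and subadditive. Each is at most the Hilbert--Schmidt norm, which for $T_E$ is $P(E)^{1/2}\le1$.

\section{Achievability proof for arbitrary distributions}\label{app:ach}

Fix $B\subseteq A$ with $n\|T_A\|^2\le1/4$, and write $\Phi=\Phi_{A,B}$. We first bound the errors of $M'$ and then transfer the bound to maximum likelihood estimation.

The graph $M\triangle M'$ is a disjoint union of alternating cycles and paths. Call one of its edges $w$ \emph{flagged} if $Z_w\notin A$, or if $w$ is a component by itself and $Z_w\notin B$. Let $G$ be the number of flagged edges.

\begin{lemma}\label{lem:flag}
We have $\Pr[G\ge1]\le2\Phi$, and $\Pr[G\ge2k]\le2\Phi^k/k!$ for every integer $k\ge1$.
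\end{lemma}
\begin{proof}
Consider the pairs of $m$ with features in $A^c$, together with the pairs of $m$-unmatched users with features in $A\setminus B$. Let $W(m)$ be the largest number of vertex-disjoint pairs among them. An isolated edge of $M\triangle M'$ joins two users that are unmatched in the mapping that does not contain it. Hence $G\le W(M)+W(M')$, and the two summands have the same law.

Given $M$, disjoint pairs of these two kinds have independent features. A union bound therefore gives $\Pr[W(M)\ge k]\le(nP(A^c)+stP_0(A\setminus B))^k/k!\le\Phi^k/k!$.
\end{proof}

\begin{lemma}\label{lem:gf}
Let $z\ge1$ and $\omega\in[0,1]$. Put $S=z(T_A+\omega T_{A^c})$ and $S_0=z(T_B+\omega T_{B^c})$. If $\sqrt n\|S\|\le3/4$, then $\E[z^{|M\triangle M'|}\omega^G]\le e^{C\Psi}$, where $0^0=1$ and
\[
\Psi=n^2\|S\|_4^4+ns\|S1\|^2+nt\|S^*1\|^2+nst\langle1,S_01\rangle^2 .
\]
\end{lemma}
\begin{proof}
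Given $M=m$, the joint density of the data and the event $M'=m'$ is $f_m\pi(m')\le\sqrt{f_mf_{m'}}$. Multiply this bound by $z^{|m\triangle m'|}\omega^G$ and integrate. Common pairs of $m$ and $m'$ contribute $1$. The rest of the integral factors over the components of $m\triangle m'$, with kernel $S_0$ on isolated edges and $S$ on all other edges. For fixed $m$, the possible components are bounded as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
Component & Number & Integral\\ \hline\hline
Cycle, $2k\ge4$ edges & $n^k$ & $\operatorname{tr}((SS^*)^k)\le\|S\|_4^4\|S\|^{2k-4}$\\
Path, $2k$ edges, ends in $\calV$ & $sn^k$ & $\langle1,(S^*S)^k1\rangle\le\|S1\|^2\|S\|^{2k-2}$\\
Path, $2k$ edges, ends in $\calU$ & $tn^k$ & $\langle1,(SS^*)^k1\rangle\le\|S^*1\|^2\|S\|^{2k-2}$\\
Path, $2k+1$ edges, $k$ in $m$ & $stn^k$ & $I_k$\\
Path, $2k+1$ edges, $k+1$ in $m$ & $n^{k+1}$ & $I_k$\\ \hline
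\end{tabular}
\end{center}
Here $I_0=\langle1,S_01\rangle$, and $I_k=\langle1,S(S^*S)^k1\rangle\le\|S1\|\|S^*1\|\|S\|^{2k-1}$ for $k\ge1$.

The first three rows give geometric series with total at most $C\Psi$. The sum over all sets of such components is thus at most $e^{C\Psi}$.

Since $|m|=|m'|$, the last two types occur equally often. Put $y_0=\sqrt{nst}\,I_0$ and $y_1=\sqrt{nst}\sum_{k\ge1}n^kI_k$. Then $y_0^2\le\Psi$ and $y_1\le C\sqrt{ns}\|S1\|\sqrt{nt}\|S^*1\|\le C\Psi$. The sum over sets of odd paths is at most
\[
\sum_{r\ge0}\frac{(y_0+y_1)^{2r}}{(r!)^2}\le\cosh(2y_0+2y_1)\le e^{2y_0^2+2y_1}\le e^{C\Psi}.
\]
The components determine $m'$, so multiplying the two bounds proves the lemma.
\end{proof}

\step{Errors of the posterior sample.}
Take $z=1$ and $\omega=0$ in the proof of Lemma \ref{lem:gf}, and omit the term $m'=m$, which equals $1$. This gives $\Pr[M'\ne M,\,G=0]\le e^{C\Phi}-1$. Together with Lemma \ref{lem:flag},
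\begin{equation}\label{eq:any}
\Pr[M'\ne M]\le\min\{1,C\Phi\}.
\end{equation}
Next take $z=\sqrt2$ and $\omega=e^{-J}$. Subadditivity gives $\sqrt n\|S\|\le3/4$ and $\Psi\le C(\Phi+1)$. For $x\ge\Phi+1$ and $k=\lceil e^2x\rceil$, the two lemmas yield
\[
\Pr[\dist(M,M')\ge\delta]\le2e^{-k}+2^{-\delta}e^{2kJ+C(\Phi+1)}.
\]
Hence there is a universal $C_1\ge1$ such that
\begin{equation}\label{eq:tail}
\Pr[\dist(M,M')\ge C_1Jx]\le3e^{-x}\qquad\text{for all }x\ge\Phi+1 .
\end{equation}

\step{Errors of maximum likelihood estimation.}
Let $\hat M$ maximize $\pi$. Set
\[
\delta_0=C_1J(\Phi+J),\qquad h=J(\delta_0+1),\qquad \delta_1=C_1J(h+J).
\]
Given the data and $M'$, the mapping $M$ has law $\pi$. By \eqref{eq:ball} and \eqref{eq:tail},
\[
\Pr[\pi(M)<e^{-h}]\le\Pr[\dist(M,M')\ge\delta_0]+e^{J\delta_0-h}\le4e^{-J}.
\]
Given the data and $M$, the event $M'=\hat M$ has probability $\pi(\hat M)\ge\pi(M)$. Therefore
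\[
\Pr[\dist(M,\hat M)\ge\delta_1,\ \pi(M)\ge e^{-h}]\le e^h\Pr[\dist(M,M')\ge\delta_1]\le3e^{-J}.
\]
Finally, $\hat M$ minimizes the probability of differing from $M$, so \eqref{eq:any} also holds for $\hat M$. Since $\delta_1\le CJ^3(\Phi+J)$,
\[
\RML\le\delta_1\min\{1,C\Phi\}+7ne^{-J}\le CJ^4(\Phi+e^{-J/2}).
\]
Taking the infimum over $A$ and $B$ proves the upper bound in Theorem \ref{thm:gen}. \qed

\section{Converse proof for arbitrary distributions}\label{app:conv}

We construct $B\subseteq A$ with $n\|T_A\|^2\le CJ^4$ and $\Phi_{A,B}\le CJ^3(R+e^{-J/2})$. This suffices because $R\le2R^*$.

\subsection{Reliable pairs}

Since $R(E)\le nP(E)$, there is a function $\psi$ with values in $[0,1]$ such that $R(E)=n\int_E\psi\,dP$. It is the probability that $M'$ misses a true pair with given features. Define
\[
A_j=\Big\{\psi\le\frac1{30J},\ e^j\le\ell<e^{j+1}\Big\}\quad(-J\le j<J),\qquad A_\infty=\{\ell\ge e^J\},
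\]
and let $A'$ be the union of these $2J+1$ disjoint sets. By Markov's inequality,
\begin{equation}\label{eq:bad}
nP((A')^c)\le30JR+ne^{-J}.
\end{equation}
On $A_\infty$ we have $\sqrt\ell\le e^{-J/2}\ell$, so the row and column integrals of its kernel are at most $e^{-J/2}$. By Cauchy--Schwarz and the Hilbert--Schmidt bound,
\begin{equation}\label{eq:top}
\|T_{A_\infty}\|\le e^{-J/2},\qquad\|T_{A_\infty}\|_4^4\le e^{-J},\qquad P_0(A_\infty)\le e^{-J}.
\end{equation}

We use the following switching inequality. Suppose that data-dependent numbers $\xi(m,w)\ge0$ satisfy $\sum_{m\ni w}\pi(m)\xi(m,w)\le1-\pi_w$ whenever $Z_w\in E$. Since $\pi_w(1-\pi_w)\ge\frac12\min\{\pi_w,1-\pi_w\}$, equation \eqref{eq:RE} gives
\begin{equation}\label{eq:switch}
R(E)\ge\frac12\,\E\sum_{w\in M:\,Z_w\in E}\min\{1,\xi(M,w)\}.
\end{equation}
In the next three subsections, $j$ is a fixed finite level.

\subsection{Swaps and even paths}\label{sub:even}

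Given $w=(u,v)\in m$, consider three kinds of move: reassign $u$ to an unmatched user, reassign $v$ to an unmatched user, or exchange partners with another pair of $m$. The result $m'$ avoids $w$, and $(m',w)$ determines $m$. So the sum of $f_{m'}/f_m$ over all moves is a valid choice of $\xi(m,w)$.

Call a move \emph{available} if every pair that it deletes or creates has features in $A_j$. Such a move has $f_{m'}/f_m\ge e^{-2}$. Condition on $M$ and on $Z_w=(x,y)\in A_j$ for some $w\in M$. The $s$, $t$ and $n-1$ moves of the three kinds are available with respective probabilities
\begin{gather*}
d_1=P_Y\{y':(x,y')\in A_j\},\qquad d_2=P_X\{x':(x',y)\in A_j\},\\
d_3=P\{(x',y')\in A_j:(x,y'),(x',y)\in A_j\},
\end{gather*}
independently within each kind. Apply \eqref{eq:switch} to every $E\subseteq A_j$, using $1-(1-p)^k\ge\frac12\min\{1,kp\}$ and $4e^2<30$. Because $30\psi<1$ on $A_j$, we obtain
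\begin{equation}\label{eq:deg}
\max\{sd_1,\ td_2,\ (n-1)d_3\}\le30\psi\le1\qquad\text{almost everywhere on }A_j.
\end{equation}
The values of $\ell$ on $A_j$ are within a factor $e$ of each other. Hence
\[
\|T_{A_j}1\|^2\le e\int_{A_j}d_1\,dP,\qquad
\|T_{A_j}^*1\|^2\le e\int_{A_j}d_2\,dP,\qquad
\|T_{A_j}\|_4^4\le e^2\int_{A_j}d_3\,dP .
\]
Combining these bounds with \eqref{eq:deg} gives
\begin{equation}\label{eq:short}
ns\|T_{A_j}1\|^2+nt\|T_{A_j}^*1\|^2+n^2\|T_{A_j}\|_4^4\le CR(A_j).
\end{equation}
Only the bound on the last term uses $n\ge2$.

\subsection{Odd paths}

Let $D_1(m)$ count the pairs of $m$ with features in $A_j$, and let $D_0(m)$ count the pairs of $m$-unmatched users with features in $A_j$. The variables $D_1(M)$ and $D_0(M)$ are independent, with means $c_j=nP(A_j)$ and $c_j'=stP_0(A_j)$.

Let $w\in m$ have $Z_w\in A_j$, and replace it by any pair counted by $D_0(m)$. The result $m'$ avoids $w$ and satisfies $\pi(m')\ge\pi(m)/e$ and $D_1(m')=D_1(m)$. For fixed $w$, each $m'$ arises in at most $D_1(m')$ ways. Thus $\xi=D_0/(eD_1)$ is valid in \eqref{eq:switch}, and
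\[
R(A_j)\ge\frac1{2e}\,\E\min\{D_0(M),D_1(M)\}.
\]
Each count $D$, with mean $c$, satisfies $\E D^2\le c^2+3c$. This is clear for the binomial variable $D_1$. For $D_0$, identical pairs contribute $c_j'$ and disjoint pairs at most $(c_j')^2$. Pairs sharing one user contribute at most $st\int_{A_j}(sd_1+td_2)\,dP_0\le2c_j'$, by \eqref{eq:deg}.

The Paley--Zygmund inequality and integrality now give $\Pr[D\ge\frac12\max\{1,c\}]\ge\frac1{16}\min\{1,c\}$. By independence,
\begin{equation}\label{eq:odd}
\min\{c_j,\ c_j',\ c_jc_j'\}\le CR(A_j).
\end{equation}

\subsection{Long cycles}

We first bound $T_{A_j}$ on indicator functions. Let $E=A_j\cap(F\times H)$ have positive probability, and set $b=e^{j+1}P_X(F)P_Y(H)/P(E)$. The density of $P(\cdot|E)$ relative to $P_X(\cdot|F)\otimes P_Y(\cdot|H)$ is at most $b$.

Reveal the unmatched users and all true pairs with features outside $E$. The right side of \eqref{eq:RE} is a sum of expected conditional variances, so this information cannot increase it. If $k$ true pairs remain, they form a uniform bijection $\sigma$ with independent features of law $P(\cdot|E)$. The mutual information between $\sigma$ and the data is at most $k\log b$.

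Let $p_k$ be the probability that a posterior sample for this reduced problem misses a given user. Subadditivity of entropy and Fano's inequality for each user give
\[
k\log(k/e)-k\log b\le \mathsf H(\sigma\mid\text{data})\le k(\log2+p_k\log k),
\]
where $\mathsf H$ denotes entropy. As $15>2e^2$, we have $p_k\ge1/J$ whenever $k\ge15b$. Hence $kp_k\ge(k-15b)/J$ for all $k$. The mean of $k$ is $nP(E)$, so
\[
\frac{nP(E)-15b}{J}\le R(E)\le\frac{nP(E)}{30J}.
\]
It follows that $nP(E)\le16b$. Since $\langle\one_F,T_{A_j}\one_H\rangle\le e^{-j/2}P(E)$,
\begin{equation}\label{eq:rect}
\langle\one_F,T_{A_j}\one_H\rangle\le\min\Big\{7\sqrt{P_X(F)P_Y(H)/n},\ \ e^{J/2}P_X(F),\ \ e^{J/2}P_Y(H)\Big\}.
\end{equation}

We pass to general functions by level sets, a device familiar from \cite{BL06}. Let $f,g\ge0$ have unit norm. For integers $k$ and $l$, put $F_k=\{e^{k-1}<f\le e^k\}$ and $H_l=\{e^{l-1}<g\le e^l\}$. Both $\sum_ke^{2k}P_X(F_k)$ and $\sum_le^{2l}P_Y(H_l)$ are at most $e^2$, and
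\[
\langle f,T_{A_j}g\rangle\le\sum_{k,l}e^{k+l}\langle\one_{F_k},T_{A_j}\one_{H_l}\rangle .
\]
The terms with $|k-l|\le J$ total at most $CJ/\sqrt n$, by the first bound in \eqref{eq:rect} and Cauchy--Schwarz. The second bound handles $k-l>J$ and the third handles $l-k>J$. Each of these ranges contributes at most $e^{2-J/2}$. Therefore
\begin{equation}\label{eq:op}
\|T_{A_j}\|\le CJ/\sqrt n .
\end{equation}

\subsection{Choice of the sets}

Assign each finite level according to a term that attains the minimum in \eqref{eq:odd}. Put $A_j$ in $A^c$ if this term is $c_j$, in $A\setminus B$ if it is $c_j'$, and in $B$ if it is $c_jc_j'$. In the last case, $nst\langle1,T_{A_j}1\rangle^2\le e\,c_jc_j'$. Put $A_\infty$ in $A\setminus B$ and $(A')^c$ in $A^c$.

By \eqref{eq:top} and \eqref{eq:op}, $n\|T_A\|^2\le CJ^4$. Summing over at most $2J+1$ levels costs a factor $2J+1$ for the squared terms of $\Phi_{A,B}$ and $(2J+1)^3$ for the fourth power. Since $\sum_jR(A_j)\le R$, the bounds \eqref{eq:bad}, \eqref{eq:top}, \eqref{eq:short} and \eqref{eq:odd} give $\Phi_{A,B}\le CJ^3(R+e^{-J/2})$. This completes the proof of Theorem \ref{thm:gen}. \qed

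\section{Evaluation for Gaussian features}\label{app:gauss}

This appendix proves the following lemma.

\begin{lemma}\label{lem:eval}
For every covariance and every $\theta\in[0,1)$,
\[
\Phi(1/4)\le n^2e^{-\zeta}+4e^{\Lp}+2e^{\Lo}+\exp\frac{\log(4n)-F_c(\theta)}{1-\theta}.
\]
The last term can be omitted if $F_c(1)\ge\log(4n)$. Under Condition \ref{cond}, $\Phi(\kappa)\ge\exp(\Lambda-O(L^{3/4}))$ for every $\kappa=O(L^4)$.
\end{lemma}

For the upper bound we choose sets separately for each type of error. We then take $A$ to be their intersection and replace $B$ by $B\cap A$. The probabilities of the complements at most add, and no other term increases.

For the lower bound we fix any $B\subseteq A$ with $n\|T_A\|^2\le\kappa$, and compare $\Phi_{A,B}$ with each of the four exponents. Chebyshev's inequality gives, for any law $Q$ and random variable $\xi$,
\begin{equation}\label{eq:cheb}
Q(E)\ge\tfrac18\quad\Longrightarrow\quad\E_Q[\one_Ee^{\xi}]\ge\tfrac1{16}\exp\big(\E_Q\xi-4\sqrt{\Var_Q\xi}\big).
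\end{equation}
Lowercase $p$ and $q$ now denote Lebesgue densities. Multiplication by $\sqrt{p_X}$ and $\sqrt{p_Y}$ identifies $T_A$ with the kernel $\sqrt p\,\one_A$ on $L^2(\mathbb R^d)$, and identifies the constant functions with $\sqrt{p_X}$ and $\sqrt{p_Y}$.

\subsection{Two tilted distributions}

Under a bivariate normal law with correlation $r$, the information density is distributed as $-\frac12\log(1-r^2)+\frac r2(W_1^2-W_2^2)$, with $W_1,W_2$ independent standard normal variables. Its variance is $r^2$. This representation also gives $\E_P\ell^{-\theta}=e^{-F_o(\theta)}$.

\begin{lemma}\label{lem:tilt}
There are two continuous families of Gaussian laws $Q$, indexed by $\theta\in[0,1]$ and equal to $P$ at $\theta=0$, with the following properties. In both, $h=\log(q/p)$ and $\Var_Qg\le6\zeta$.
\begin{enumerate}
\item[(a)] With $g=\log(q/(q_Xq_Y))$, we have $h+\theta g=F_c(\theta)$ identically.
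\item[(b)] With $g=\log(q/(q_Xp_Y))$, we have $h+\theta g=F_p(\theta)$ identically, and $\E_Qg=F_p'(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
All quantities add over features, so consider one feature.

(a) The minimizer in $F_c$ satisfies $\tanh(a-b)=\theta r$, where $r=\tanh b$. Hence
\begin{equation}\label{eq:r}
\rho=\frac{(1+\theta)r}{1+\theta r^2},\qquad 1-\rho^2=\frac{(1-r^2)(1-\theta^2r^2)}{(1+\theta r^2)^2}.
\end{equation}
Let $Q$ be centered, with correlation $r$ and both variances $v=(1-\theta^2r^2)/(1+\theta r^2)$. By \eqref{eq:r}, the covariance matrices satisfy $(1+\theta)\Sigma_Q^{-1}-\theta v^{-1}I=\Sigma_P^{-1}$. Thus $h+\theta g$ is constant. Its value at the origin is $-\frac12\log(1-\theta^2r^2)-\frac\theta2\log(1-r^2)=F_c(\theta)$. Also $\Var_Qg=r^2\le\rho^2$.

(b) Put $\gamma=1/(1+\theta)$ and $v=1-\rho^2+\gamma\rho^2$. Under $Q$, let $X\sim\mathcal N(0,v)$ and $Y|X\sim\mathcal N(\gamma\rho X/v,\,(1-\rho^2)/v)$. The identity
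\[
\frac{x^2}v+\frac{(1+\theta)v}{1-\rho^2}\Big(y-\frac{\gamma\rho x}v\Big)^2-\theta y^2=\frac{x^2-2\rho xy+y^2}{1-\rho^2}
\]
shows that $h+\theta g$ is constant. At the origin, $h=0$ and $g=\frac12\log\frac{\theta+e^{2\iota}}{1+\theta}$, so the constant is $F_p(\theta)$.

We have $\Var_QY=1-c$ with $c=\gamma(1-\gamma)\rho^2/v\le\rho^2/2$. Hence $\E_Qg=g(0,0)-c/2$, which equals $F_p'(\theta)$. Finally, $g$ is the information density of $Q$ plus $\log(q_Y/p_Y)$. These two terms have variances $\gamma^2\rho^2/(\gamma^2\rho^2+1-\rho^2)\le\rho^2$ and $c^2/2$. Thus $\Var_Qg\le3\rho^2$.
\end{proof}

\subsection{Long cycles}\label{sub:gcyc}

Use family (a). We have $\sqrt p=e^{-(h+g)/2}\,q/\sqrt{q_Xq_Y}$, and the kernel $q/\sqrt{q_Xq_Y}$ has norm at most $1$ by Cauchy--Schwarz.

\step{Upper bound.}
The set $A=\{h+g\ge\log(4n)\}$ satisfies $n\|T_A\|^2\le1/4$. On $A^c$ we have $(1-\theta)h\ge F_c(\theta)-\theta\log(4n)$. Therefore
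\[
nP(A^c)=n\E_Q[\one_{A^c}e^{-h}]\le\exp\frac{\log(4n)-F_c(\theta)}{1-\theta}.
\]
If $F_c(1)\ge\log(4n)$, the choice $\theta=1$ makes $A^c$ empty.

\step{Lower bound.}
We may assume $F_c(1)\le(1-\varepsilon)L$, since otherwise $\Lc=-\infty$. Testing the operator on $\sqrt{q_X}$ and $\sqrt{q_Y}$ gives $\E_Q[\one_Ae^{-(h+g)/2}]\le\sqrt{\kappa/n}$. By \eqref{eq:cheb}, there is a constant $C_2$ such that
\[
\E_Q(h+g)\le L-C_2\sqrt L\quad\Longrightarrow\quad Q(A^c)\ge\tfrac12 .
\]
The mean $\E_Q(h+g)$ equals $\zeta$ at $\theta=0$ and $F_c(1)$ at $\theta=1$. If $\zeta\le L-C_2\sqrt L$, then $nP(A^c)\ge n/2\ge e^{\Lc}/2$. Otherwise, choose $\theta$ with $\E_Q(h+g)=L-C_2\sqrt L$. Then
\[
\varepsilon L\le L-F_c(\theta)=(1-\theta)(L-\E_Qh)+\theta C_2\sqrt L .
\]
Since $\E_Qh\ge0$, this forces $1-\theta\ge\varepsilon/2$, and hence $L-\E_Qh\ge\Lc-O(\sqrt L)$. Applying \eqref{eq:cheb} to $-h$ gives $nP(A^c)\ge\exp(\Lc-O(\sqrt L))$.

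\subsection{Even paths}\label{sub:gpath}

Let $s\ge1$ and use family (b), for which $\sqrt{p\,p_Y}=e^{-(h+g)/2}\sqrt{q_X(x)}\,q(y|x)$.

\step{Upper bound.}
Take $A=\{g>\log s\}$. On $A^c$ we have $-h\le\theta\log s-F_p(\theta)$, and on $A$ we have $h+g\ge F_p(\theta)+(1-\theta)\log s$. Hence
\begin{equation}\label{eq:gal}
P(A^c)+s\|T_A1\|^2\le2s^\theta e^{-F_p(\theta)} .
\end{equation}
Optimize $\theta$. Because $P$ is symmetric and $t\le s$, the reflected set handles $t\|T_A^*1\|^2$.

\step{Lower bound.}
We have $\|T_A1\|\ge\E_Q[\one_Ae^{-(h+g)/2}]$ and $\E_Qh=F_p(\theta)-\theta F_p'(\theta)$. One of $A$ and $A^c$ has $Q$-probability at least $1/2$. So \eqref{eq:cheb} gives, for every set $A$,
\[
\log\big(P(A^c)+s\|T_A1\|^2\big)\ge\theta F_p'(\theta)-F_p(\theta)+\min\{0,\log s-F_p'(\theta)\}-O(\sqrt L).
\]
Choose $\theta$ to minimize $\theta\log s-F_p(\theta)$. The derivative $\log s-F_p'(\theta)$ is zero at an interior minimizer, nonnegative if the minimizer is $0$, and nonpositive if it is $1$. In every case the right side equals $\Lp-L-O(\sqrt L)$.

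\subsection{Odd paths}\label{sub:godd}

Let $t\ge1$, and recall that $\int\ell^{1-\theta}dP_0=e^{-F_o(\theta)}$.

\step{Upper bound.}
With $B=\emptyset$ and $A=\{n\ell>st\}$,
\[
nP(A^c)+stP_0(A)=\int\min\{n\ell,st\}\,dP_0\le e^{\varphi(\theta)}.
\]
For the other term in $\Lo$ there are two cases.
\begin{itemize}
\item If $\theta\le1/2$, take $A=B=\{\ell>e^\tau\}$ with $\tau=(\log(st)-F_o(\theta))/(1-\theta)$. Then $P(A^c)\le e^{\theta\tau-F_o(\theta)}$.
\item If $\theta\ge1/2$, take $A^c=\emptyset$ and $B=\{\ell\le e^\tau\}$ with $\tau=(F_o(\theta)-L)/\theta$. Then $P_0(B^c)\le e^{(\theta-1)\tau-F_o(\theta)}$.
\end{itemize}
In both cases $\langle1,T_B1\rangle\le e^{(\theta-1/2)\tau-F_o(\theta)}$. Substituting $\tau$ gives
\begin{equation}\label{eq:oddsum}
nP(A^c)+stP_0(A\setminus B)+nst\langle1,T_B1\rangle^2\le2e^{\varphi(\theta)/\max(\theta,1-\theta)}.
\end{equation}

\step{Lower bound.}
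Put $\eta=L^{-1/4}$. For $\theta\le1-\eta$, let $dQ=e^{F_o(\theta)}\ell^{-\theta}dP$. Under $Q$, the variable $\log\ell$ has mean $F_o'(\theta)\le\zeta$ and variance $-F_o''(\theta)\le4\zeta/\eta^2$. Define the continuous functions
\[
\lambda_1=L+\theta F_o'-F_o,\qquad\lambda_0=\log(st)-(1-\theta)F_o'-F_o,
\]
so that $\varphi=(1-\theta)\lambda_1+\theta\lambda_0$. One of $A^c$, $A\setminus B$ and $B$ has $Q$-probability at least $1/3$. By \eqref{eq:cheb}, the left side of \eqref{eq:oddsum} is at least $\exp(\lambda-O(L^{3/4}))$, where $\lambda=\min\{\lambda_1,\lambda_0,\lambda_1+\lambda_0\}$. We choose $\theta$ according to the values at $\theta=1/2$.
\begin{itemize}
\item If $\lambda_0,\lambda_1\le0$, keep $\theta=1/2$. Then $\lambda=2\varphi$.
\item If $\lambda_0\ge\max\{\lambda_1,0\}$, decrease $\theta$ until equality holds or $\theta=0$. There $\lambda=\lambda_1$, which equals $\varphi$ or $\varphi/(1-\theta)$.
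\item If $\lambda_1\ge\max\{\lambda_0,0\}$, increase $\theta$ until equality holds or $\theta=1-\eta$. There $\lambda=\lambda_0$. At equality this is $\varphi$ or $\varphi/\theta$. At the endpoint it is $\varphi-\eta(\lambda_1-\lambda_0)\ge\varphi-\eta(L+\zeta)$.
\end{itemize}
In all cases $\lambda\ge\Lo-O(L^{3/4})$.

\subsection{Swaps}

The quantity $\|T_A\|_4^4$ is the integral of $\prod_{k,l\in\{1,2\}}\sqrt{p(x_k,y_l)}$ over the set where all four pairs lie in $A$. For one feature, use the coordinates $x_\pm=(x_1\pm x_2)/\sqrt2$ and $y_\pm=(y_1\pm y_2)/\sqrt2$. The integrand is $e^{-\iota}$ times the density under which $(x_+,y_+)\sim P$ and, independently, $x_-$ and $y_-$ are i.i.d.\ $\mathcal N(0,1-\rho^2)$. Under this density each pair $(x_k,y_l)$ has variances $1-\rho^2/2$ and covariance $\rho/2$. Let $Q$ be the product of these pair laws over the features. Then
\[
e^{-\zeta}\big(1-4Q(A^c)\big)\le\|T_A\|_4^4\le e^{-\zeta}.
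\]
The right inequality, which goes back to \cite{DCK19}, completes the upper bound in Lemma \ref{lem:eval}.

For the lower bound, we are done if $Q(A^c)\le1/8$. Otherwise we apply \eqref{eq:cheb}. For each feature, $\Sigma_P^{-1}\Sigma_Q$ has eigenvalues $1\pm\rho/2$. So under $Q$, the variable $\log(q/p)$ has mean $D=-\frac12\sum_i\log(1-\rho_i^2/4)$ and variance $\sum_i\rho_i^2/4$. Hence $nP(A^c)\ge\exp(L-D-O(\sqrt L))$, which suffices if $D\le\zeta-L$.

If $D>\zeta-L$, we show that $\Lc\ge\Ls$, so that Subsection \ref{sub:gcyc} gives the bound. Taking $b=a_i$ shows $F_c(\theta)\le\theta\zeta$, and thus $\Lc=L$ when $\zeta\le L$. Suppose then that $\Delta=\zeta-L$ lies in $(0,D)$. For each feature choose $b$ with $\tanh(a-b)=\rho/2$, and put $u=\rho^2/4$. Then $\log\cosh(a-b)=-\frac12\log(1-u)$ and
\[
\log\cosh b=\iota+\log(1-2u)-\tfrac12\log(1-u)\le\iota+\log(1-u),
\]
because $(1-2u)^2\le1-3u\le(1-u)^3$. Summing gives $F_c(\theta)\le\theta\zeta-(2\theta-1)D$. Use this for $\theta\ge1/2$, and use $F_c(\theta)\le\theta\zeta$ for $\theta\le1/2$. In both ranges $F_c(\theta)\le\theta\zeta-(2\theta-1)\Delta$, which rearranges to $L-F_c(\theta)\ge(1-\theta)(2L-\zeta)$. Lemma \ref{lem:eval} is proved. \qed

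\section{Proofs of the Gaussian theorems}\label{app:final}

Choose an integer $J=O(L)$ with $J\ge10\log N$ and $e^{-J/2}\le n^{-K-1}$.

\begin{proof}[Proof of Theorem \ref{thm:ach}]
Combine Theorem \ref{thm:gen}, Lemma \ref{lem:eval} and the bound $\RML\le n$. For every covariance, $s\le n^K$ and $\theta<1$,
\begin{equation}\label{eq:U}
\RML\le CL^4\Big(e^{\Ls}+e^{\Lp}+e^{\Lo}+n^{-K}+\exp\frac{\log(4n)-F_c(\theta)}{1-\theta}\Big).
\end{equation}
The last term is absent if $F_c(1)\ge\log(4n)$. If $F_c(1)\le(1-\varepsilon)L$, the ratio defining $\Lc$ equals $L$ at $\theta=0$ and exceeds $L$ for $\theta>1-\varepsilon$. Its minimizer thus satisfies $1-\theta\ge\varepsilon$, and the last term is at most $4^{1/\varepsilon}e^{\Lc}$. Finally, $n^{-K}\le e^{\Ls}$ under Condition \ref{cond}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
The bound on $R^*$ follows from Theorem \ref{thm:gen} and Lemma \ref{lem:eval}, since $e^{-J/2}\le e^\Lambda/n$.

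Now let $\Lambda\ge\varepsilon L$, and put $W=-\log\pi(M)$. The law of $W$ given $M$ does not depend on $M$. Call the pairs and the unmatched users of a mapping its \emph{units}. For a pair or a user $x$, let $\pi_x$ be the posterior probability that $x$ is a unit. If $x$ is a unit of $M$, then
\[
W_x=W+\log\pi_x=\log\sum_{m:\ x\text{ is a unit of }m}f_m/f_M
\]
does not depend on the features of $x$.

For a true pair $x$, the variable $W_x$ is distributed as $W$ in the problem with parameters $(n-1,s,t)$. Also $\E[-\log\pi_x]\ge\E[1-\pi_x]=R/n$. Let $R_k$ be the value of $R$ for parameters $(k,s,t)$. Induction gives
\[
\E W\ge\sum_{n/2\le k\le n}\frac{R_k}k\ge\exp(\Lambda-O(L^{3/4})).
\]
The last step uses the first part of the theorem. For these $k$, Condition \ref{cond} holds with constants $2K$ and $\varepsilon/2$, and $\Lambda$ changes by $O(1)$ because the minimizer in a finite $\Lc$ stays away from $1$.

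The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} states that a square-integrable function $W$ of independent variables satisfies $\Var W\le\sum_x\E(W-W_x)^2$, whenever $W_x$ does not depend on variable $x$. Apply it given $M$ and average over $M$:
\[
\Var W\le\E\sum_{\text{all pairs and users }x}\pi_x\log^2\pi_x .
\]
On $[0,1]$ we have $y\log^2y\le2J^2y(1-y)+J^2e^{-J}$. The sum $\E\sum_x\pi_x(1-\pi_x)$ is the expected number of units of $M$ that are not units of $M'$, and this is at most $3R$. By Theorem \ref{thm:ach}, $\Var W=O(L^6e^\Lambda)=o((\E W)^2)$.

For any estimator, \eqref{eq:ball} with $\delta=\E W/(4J)$ now gives
\[
\Pr[\dist(\hat M,M)\le\delta]\le\Pr[W<\E W/2]+e^{J\delta-\E W/2}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relax}]
Put $s'=|\calV|-1$. Maximum row estimation solves, for each $u$, a problem with parameters $(1,s',0)$. For fixed $x$, the function $g$ of Lemma \ref{lem:tilt}(b) is increasing in $\ell$. So a competitor that beats a true pair in $A=\{g>\log s'\}$ also lies in $A$. By the Bhattacharyya and union bounds, the error probability of the row is at most $P(A^c)+s'\|T_A1\|^2$, and \eqref{eq:gal} applies with $s'$ in place of $s$.

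Conversely, \eqref{eq:bad}, \eqref{eq:top} and the first term of \eqref{eq:short} remain valid for parameters $(1,s',0)$. They give a set $A'$ with $P((A')^c)+s'\|T_{A'}1\|^2\le CJ(R_{\rm row}/n+e^{-J/2})$. The lower bound of Subsection \ref{sub:gpath}, with $s'$ in place of $s$, proves the first claim.

Twice the risk of a threshold test is $nP(A^c)+ns'P_0(A)$, where $A$ is its acceptance region. Apply Subsection \ref{sub:godd} with $B=\emptyset$ and $ns'$ in place of $st$. The upper bound is $e^{\min\varphi}$. The lower bound is $\exp(\min\{\lambda_0,\lambda_1\}-O(L^{3/4}))$ for any $\theta\in[0,1-\eta]$. Choose a point where $\lambda_0=\lambda_1$. If there is none, choose $\theta=0$ when $\lambda_0>\lambda_1$ throughout, and $\theta=1-\eta$ otherwise. In each case $\min\{\lambda_0,\lambda_1\}\ge\varphi(\theta)-O(\eta L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
For fixed $\theta$, each of the three functions has the form $\sum_if(\iota_i)$ with $f(0)=0$. For $F_c$, differentiating at the minimizer gives $df/da=\theta r$, while $d\iota/da=\rho$. Using \eqref{eq:r}, the three derivatives with respect to $\iota$ are
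\[
f_c'=\frac{\theta(1+\theta r^2)}{1+\theta},\qquad
f_p'=\frac{\theta}{1+\theta e^{-2\iota}},\qquad
f_o'=\theta-\frac{\theta^2}{\theta^2+(1-\theta^2)e^{2\iota}} .
\]
By \eqref{eq:r}, $r$ increases with $\iota$. So all three derivatives are nondecreasing and at most $\theta$. Their values at $\iota=0$ are $\theta/(1+\theta)$, $\theta/(1+\theta)$ and $\theta(1-\theta)$. This proves \eqref{eq:tangent} and the claim about weak features.

Each $f$ is nondecreasing and convex. For such functions, weak majorization implies $\sum_if(\iota_i)\ge\sum_if(\iota_i')$; this is the Tomi\'c--Weyl inequality \cite{MOA11}. The same comparison holds for $\zeta$. Every exponent is nonincreasing in $\zeta,F_c,F_p,F_o$, which proves the first claim. To compare the risks, apply \eqref{eq:U} to $\iota$ with the choices made for $\iota'$ in the proof of Theorem \ref{thm:ach}. Then apply Theorem \ref{thm:conv} to $\iota'$.
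\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Use \eqref{eq:U} with $K\ge\max\{1,\alpha,\beta\}$, and set $\nu=\max\{\alpha,1-\beta\}$. Both maximum likelihood rows imply $\beta\le\nu$ and $\zeta\ge(\sqrt\nu+\sqrt\beta)^2L$. In particular $\zeta\ge(\nu+3\beta)L\ge(1+\beta)L$, so $\Ls\le(1-\beta)L$.

With $\theta_0=\sqrt{\beta/\nu}$, inequality \eqref{eq:tangent} gives $F_c(\theta_0),F_p(\theta_0)\ge(\beta+\theta_0\nu)L$. Hence $\Lp\le(1-\beta)L$. It remains to bound the last term of \eqref{eq:U}.
\begin{itemize}
\item If $\theta_0<1$, then $L-F_c(\theta_0)\le(1-\theta_0)(1-\beta)L$, so the term is $O(n^{1-\beta})$.
\item If $\theta_0=1$ and $\beta>1/2$, then $F_c(1)\ge2\beta L$, so the term is absent.
\item Otherwise $\beta=1/2$ and $\zeta\ge2L$. By \eqref{eq:tangent}, the term is $O(n^{1/(1+\theta)})$ for every fixed $\theta<1$, which gives $n^{1/2+o(1)}$.
\end{itemize}
For maximum row estimation, take $\nu=\max\{\alpha,1\}$ instead, with $\theta_0=\sqrt{\beta/\nu}$. The proof of Theorem \ref{thm:relax} gives $R_{\rm row}\le2n|\calV|^{\theta_0}e^{-F_p(\theta_0)}=O(n^{1-\beta})$.
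\end{proof}

\end{document}
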